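# THE WORST-CASE COMPLEXITY OF THE MODIFIED FILTER RETROSPECTIVE TRUST REGION METHOD ON CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified filter retrospective trust region method of Chen, Sun, de Sampaio and Yuan ties its filter margin to the shortest stored gradient. We show that this choice puts the dimension $n\ge2$ into the complexity exponent. On smooth convex functions with bounded level sets, and with bounded positive semidefinite model Hessians, the method reaches $\|\nabla f\|\le\epsilon$ after $O(\epsilon^{-(n-1)})$ filter additions and $O(\epsilon^{-n}\log(1/\epsilon))$ iterations. If very successful iterations enlarge the radius by a fixed factor, neither exponent can be lowered. Under the same rule, the exponent $n-1$ remains sharp with exact Hessians: for each $\delta>0$ we construct a convex polynomial, with a degenerate minimizer, on which the method takes only full Newton steps and makes at least $\epsilon^{-(1-\delta)(n-1)}$ additions from suitable starting points. With the earlier margin of Gould, Sainvitu and Toint, $O(\epsilon^{-1}\log^{n+1}(1/\epsilon))$ iterations suffice.

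**Key words:** *filter method, trust region method, worst-case complexity, convex polynomial, Newton's method.*

**Mathematics Subject Classification:** *65K05, 90C25, 90C60.*

## 1 Introduction

We study the number of iterations that a filter trust-region method needs to reach $\|\nabla f(x)\|\le\epsilon$ in the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $n\ge2$ and $f$ is convex, twice continuously differentiable and has bounded level sets.

For monotone trust-region methods this number is well understood. It is $O(\epsilon^{-2})$ even without convexity, interpolation examples show that this order is attained [3], and convexity improves it [10]. The retrospective method of Bastin et al. [2] chooses the radius using the model at the new iterate. Rieussec and Bastin [13] recently obtained the $O(\epsilon^{-2})$ bound for a class of radius rules that includes retrospective ones. In these bounds the exponent does not depend on $n$.

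Filters, introduced by Fletcher and Leyffer [7], give up monotonicity. The multidimensional filter of [8] was adapted to unconstrained problems by Gould, Sainvitu and Toint [9]. It accepts a point whose gradient improves on every stored gradient $v$, in some component, by a margin proportional to $\|v\|$. Such a method can have non-critical limit points [9], which Fatemi and Mahdavi-Amiri [6] exclude by modifying it. Chen, Sun, de Sampaio and Yuan [4] combined the classical and retrospective ratios, and made every margin proportional to the norm of the *shortest* stored gradient. They proved $\liminf_k\|\nabla f(x_k)\|=0$ for the resulting algorithm, MFRTR. We know of no published complexity bound for either margin.

In this paper we determine the cost of the smaller margin. We use a family of margins indexed by $\alpha\in[0,1]$, where $\alpha=0$ gives the margin of [9] and $\alpha=1$ that of [4]. For $\alpha=0$ the number of filter additions is polylogarithmic in $1/\epsilon$. For $\alpha>0$, with bounded positive semidefinite model Hessians and geometric enlargement of the radius, the worst-case exponents of $1/\epsilon$ are exactly

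$$\alpha(n-1)\ \text{ for filter additions},\qquad \alpha(n-1)+1\ \text{ for iterations}.$$

Our main result is that the first exponent stays sharp with exact Hessians and exact subproblem solutions. The objective is then a convex polynomial independent of $\epsilon$, whose degree is independent of $n$. The results hold for every weight in the combined ratio.

Section 2 recalls the algorithm. Section 3 proves the upper bounds and their sharpness. Section 4 constructs the example with exact Hessians, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $g_k=\nabla f(x_k)$ and $d=n-1$. Absolute values and inequalities for vectors are componentwise. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $n$, but never on $\epsilon$ or $k$.

## 2 The Algorithm

### 2.1 The weighted ratio

The model at $x_k$ is $m_k(x_k+s)=f(x_k)+g_k^Ts+\frac12s^TB_ks$. For a trial point $x_k^+=x_k+s_k$ and a weight $\lambda\in[0,1]$, put

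$$\rho_k=\frac{f(x_k)-f(x_k^+)}{m_k(x_k)-m_k(x_k^+)},\qquad
\widetilde\rho_k=\frac{f(x_{k-1})-f(x_k)}{m_k(x_{k-1})-m_k(x_k)},\qquad
\widehat\rho_k=\lambda\widetilde\rho_k+(1-\lambda)\rho_{k-1}.$$

If the denominator of $\widetilde\rho_k$ vanishes, this ratio may be given any value.

### 2.2 A family of filter margins

A filter $\mathcal F$ is a finite set of vectors of the form $|\nabla f(x)|$. Let $\Phi=\min_{v\in\mathcal F}\|v\|$ and fix $\gamma_g\in(0,1/\sqrt n)$.

**Definition 2.1.** A vector $u\ge0$ *passes* the entry $v\in\mathcal F$ if

$$u_j\le v_j-\gamma_g\Phi^\alpha\|v\|^{1-\alpha}\quad\text{for some }j.\tag{2.1}$$

The subtracted term is the *margin* of $v$. The vector $u$ is *acceptable* if it passes every entry. When $u$ is added to $\mathcal F$, every entry that is strictly larger than $u$ in all components is removed.

### 2.3 Statement of the algorithm

**Algorithm 2.2.**

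**Step 0.** Choose $x_0$, $\Delta_0>0$, $\eta\in(0,1)$, $0<\eta_1<\eta_2<1$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3$. Set $\mathcal F=\emptyset$ and $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise form $m_k$.

**Step 2.** If $k\ge1$, choose $\Delta_k$ so that

$$\frac{\Delta_k}{\Delta_{k-1}}\in\begin{cases}[\gamma_1,\gamma_2]&\text{if }x_k=x_{k-1}\text{ or }\widehat\rho_k<\eta_1,\\ [\gamma_2,1]&\text{if }x_k\ne x_{k-1}\text{ and }\eta_1\le\widehat\rho_k<\eta_2,\\ [1,\gamma_3]&\text{if }x_k\ne x_{k-1}\text{ and }\widehat\rho_k\ge\eta_2.\end{cases}$$

**Step 3.** Let $s_k$ minimize $m_k(x_k+s)$ over $\|s\|\le\Delta_k$.

**Step 4.** If $\rho_k\ge\eta$, set $x_{k+1}=x_k^+$. If $\rho_k<\eta$, $f(x_k^+)\le f(x_0)$ and $|\nabla f(x_k^+)|$ is acceptable, set $x_{k+1}=x_k^+$ and add $|g_{k+1}|$ to $\mathcal F$. Otherwise set $x_{k+1}=x_k$.

**Step 5.** Increase $k$ by one and return to Step 1.

**Remark 2.3.** For $\alpha=1$ and convex models this is Algorithm 2.3 of [4] with zero tolerance. Its flag `NONCONVEX` is never raised, so the filter is never reset and $f_{sup}=f(x_0)$. We read the removal rule of [4] as referring to the newly added gradient.

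**Remark 2.4.** We call iteration $k$ *successful* if $x_{k+1}=x_k^+$, and *very successful* if also $\widehat\rho_{k+1}\ge\eta_2$. Every iteration that increases $f$ makes an addition to the filter.

## 3 Complexity Analysis

The upper bounds use the first two assumptions below. The third is used only for lower bounds.

**A1** The function $f$ is convex, twice continuously differentiable and has bounded level sets.

**A2** Each $B_k$ is symmetric positive semidefinite, and $\|B_k\|\le\kappa_B$.

**A3** There is $\gamma_4>1$ such that $\Delta_{k+1}\ge\min\{\gamma_4\Delta_k,\Delta_0\}$ whenever iteration $k$ is very successful.

For example, doubling the radius satisfies A3. Define

$$K(\epsilon)=\inf\{k:\|g_k\|\le\epsilon\},$$

and let $A(\epsilon)$ be the number of indices $1\le k<K(\epsilon)$ for which iteration $k-1$ adds $|g_k|$ to the filter.

**Lemma 3.1.** *Suppose that $\|g_k\|\le G$ for all $k$. There is $C=C(G,n,\alpha,\gamma_g)$ such that, for $0<\epsilon\le1/2$,*

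$$A(\epsilon)\le\begin{cases}C\epsilon^{-\alpha(n-1)}&\text{if }\alpha>0,\\ C\log^n(1/\epsilon)&\text{if }\alpha=0.\end{cases}\tag{3.1}$$

*Proof.* Let $v^1,v^2,\dots$ be the vectors counted by $A(\epsilon)$, in order. For $l\ge2$ put $\phi_l=\min_{i<l}\|v^i\|>\epsilon$. An entry is only ever replaced by a smaller one. Hence, for each $i<l$, the filter contains some $w\le v^i$ when $v^l$ is tested, and for some $j$

$$v^l_j\le w_j-\gamma_g\phi_l^\alpha\|w\|^{1-\alpha}.\tag{3.2}$$

Let $\alpha>0$. By concavity and $0<w_j\le\|w\|$,

$$(v^i_j)^\alpha-(v^l_j)^\alpha\ge\alpha w_j^{\alpha-1}(w_j-v^l_j)\ge\alpha\gamma_g\phi_l^\alpha .$$

Choosing $i$ with $\|v^i\|=\phi_l$ in (3.2) also shows that some component of $v^l$ is at most $\phi_l$.

Fix $\phi<G$ and consider the indices $l$ with $\phi<\phi_l\le2\phi$. The points $((v^l_j/\phi)^\alpha)_{j\le n}$ are $\alpha\gamma_g$-separated in the maximum norm. They lie in $[0,(G/\phi)^\alpha]^n$, and each has a component at most 2. There are therefore at most $C(G/\phi)^{\alpha(n-1)}$ of them. Summing over $\phi=\epsilon,2\epsilon,4\epsilon,\dots$ proves the first bound.

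Let $\alpha=0$. Since $\|w\|\ge(w_j+\epsilon)/2$, inequality (3.2) gives $v^l_j+\epsilon\le(1-\gamma_g/2)(v^i_j+\epsilon)$. Thus the points $(\log(1+v^l_j/\epsilon))_{j\le n}$ are $\gamma_g/2$-separated in a cube of side $\log(1+G/\epsilon)$. This proves the second bound. □

**Theorem 3.2.** *Let A1 and A2 hold. Uniformly for $x_0$ in a compact set and $0<\epsilon\le1/2$, the bound (3.1) holds and*

$$K(\epsilon)\le C\,(1+A(\epsilon))\,\epsilon^{-1}\log(1/\epsilon).\tag{3.3}$$

*Proof.* The iterates lie in a fixed compact level set, so Lemma 3.1 applies. Let $D$ be the diameter of this set, and let $L\ge\max\{1,\kappa_B\}$ bound $\|\nabla^2f\|$ within distance 1 of it. Let $k<K(\epsilon)$. The Cauchy decrease estimate [5] is

$$m_k(x_k)-m_k(x_k^+)\ge\tfrac12\|g_k\|\min\{\|g_k\|/L,\Delta_k\}.\tag{3.4}$$

Suppose that $\Delta_k\le c_1\epsilon$ with $c_1\le1/L$. The predicted reduction is then at least $\epsilon\Delta_k/2$. The actual reduction differs from it by at most $L\Delta_k^2$. If the step is accepted, the actual reduction also differs by at most $L\Delta_k^2$ from the denominator of $\widetilde\rho_{k+1}$. For a small enough constant $c_1$ the iteration is therefore very successful. By induction,

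$$\Delta_k\ge c\epsilon\qquad(k<K(\epsilon)).\tag{3.5}$$

Put $e_k=f(x_k)-\min f+\epsilon$. Convexity gives $e_k\le(D+1)\|g_k\|$. If $\rho_k\ge\eta$, then (3.4) and (3.5) give $e_{k+1}\le(1-c\epsilon)e_k$. Since $\epsilon\le e_k\le C$, a stretch of iterations without additions contains at most $C\epsilon^{-1}\log(1/\epsilon)$ successful ones.

Finally, if $S$ successful and $U$ unsuccessful iterations precede iteration $k$, then $c\epsilon\le\Delta_0\gamma_3^S\gamma_2^U$. Hence $U\le C(S+\log(1/\epsilon))$, and (3.3) follows. □

For the lower bounds, assume A3 and fix an integer $\ell\ge1$ with $\gamma_4^\ell\gamma_1^2\ge1$.

**Lemma 3.3.** *Suppose that the iterations before $k$ are very successful, except possibly in groups of at most two consecutive iterations. If these groups are separated by at least $\ell$ iterations, then $\Delta_k\ge\gamma_1^2\Delta_0$.*

*Proof.* The radius is at least $\Delta_0$ when the first group begins. A group leaves it at least $\gamma_1^2\Delta_0$. The next $\ell$ iterations do not reduce it and bring it back to at least $\Delta_0$. □

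Since $q$ may be arbitrarily large in the next theorem, neither exponent in Theorem 3.2 can be lowered when $\alpha>0$.

**Theorem 3.4.** *Let A3 hold and $\alpha\in(0,1]$. Let $q\ge4$ be even with $q>2/\eta$, and let $f(t,y)=\frac12t^2+\sum_{i=1}^dy_i^q$. There are $x_0$, $\kappa_B$ and $c>0$ such that, for every sufficiently small $\epsilon$, some positive definite matrices satisfying A2 give*

$$A(\epsilon)\ge c\,\epsilon^{-\alpha(n-1)},\qquad K(\epsilon)\ge c\,\epsilon^{-\alpha(n-1)-1+2/q}.$$

*Proof.* We prescribe finitely many iterates and then fit the matrices to them.

*The iterates.* A radial step of size $\vartheta$ replaces $x=(0,y)$ by $(1-\vartheta)x$. A block of size $\vartheta\le1/(2q)$ consists of $\ell+1$ radial steps, of sizes $(1-\eta_2)^\ell\vartheta,\dots,(1-\eta_2)\vartheta,\vartheta$.

Fix a small $\varrho>0$ and then a large $C_0$. Let $Y^1,\dots,Y^Q$ be the points of a grid of mesh $C_0\epsilon^\alpha$ in $[\varrho,2\varrho]^d$, in decreasing lexicographic order. Then $Q\ge c\epsilon^{-\alpha d}$. Put $x_0=(0,3\varrho,\dots,3\varrho)$ and $x_1=(2\epsilon,0,\dots,0)$. For $\nu=1,\dots,Q$ in turn:

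1. jump to $(0,(-1)^\nu Y^\nu)$;
2. perform blocks of size $1/(2q)$ until $\|y\|\le\epsilon^{1/q}$;
3. perform $\lceil\epsilon^{-1+2/q}\rceil$ blocks of size $\epsilon^{1-2/q}$.

Item 3 reduces $\|y\|$ by a bounded factor. Thus all iterates except $x_1$ have $\|y\|\ge c\epsilon^{1/q}$, and all gradients have norm greater than $\epsilon$. Also $f(x_k)\le f(x_0)$. We choose $\varrho$ so that all steps are shorter than $\gamma_1^2\Delta_0$.

*The matrices.* Put $\pi_k=-g_k^Ts_k$. We claim that $\pi_k\ge c\|g_k\|^2$. Indeed, $\pi_0=qf(x_0)$ and $\pi_1=\|g_1\|^2$. Later jumps go to the opposite orthant and have $\pi_k\ge\varrho\|g_k\|$. A radial step of size $\vartheta_k$ has $\pi_k=q\vartheta_kf(x_k)$, so $\|g_k\|^2/\pi_k\le C\|y\|^{q-2}/\vartheta_k\le C$.

For $0<\varsigma\le1$, the matrices

$$B_k=\frac{g_kg_k^T}{\pi_k}+\varsigma\Big(I-\frac{s_ks_k^T}{\|s_k\|^2}\Big)$$

are therefore uniformly bounded. They are positive definite and satisfy $B_ks_k=-g_k$. After the prescribed steps, take $B_k=I$.

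*The ratios.* The predicted reduction is $\pi_k/2$. For a radial step, convexity bounds the actual reduction below by

$$\pi_k'=-g_{k+1}^Ts_k=(1-\vartheta_k)^{q-1}\pi_k>\pi_k/2,$$

so $\rho_k>1$. For the first $\ell$ steps of a block, the denominator of $\widetilde\rho_{k+1}$ tends, as $\varsigma\to0$, to

$$\pi_k'\Big(1+\frac{\vartheta_k}{2(1-\vartheta_k)\vartheta_{k+1}}\Big)<(2-\eta_2)\pi_k'\le\pi_k'/\eta_2 .$$

For small $\varsigma$ these steps are very successful. By Lemma 3.3, every prescribed step lies inside the trust region, provided that the earlier ones were accepted.

*The filter.* We have $\rho_0\le2/q<\eta$, so $|g_1|=(2\epsilon,0,\dots,0)$ is added. It is never removed, and hence every margin is at most $C\epsilon^\alpha$, with $C$ independent of $C_0$. Each jump increases $f$. The resulting vector $|\nabla f|$ passes $|g_1|$ in the first component. For large $C_0$ it also passes the entries of earlier jumps, because of the lexicographic order. All $Q$ jumps are thus accepted and added, which proves both bounds. □

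## 4 An Example with Exact Hessians

Theorem 3.4 steers the iterates through the matrices $B_k$. We now take $B_k=\nabla^2f(x_k)$, as in the experiments of [4], so the steering has to be built into one function.

We use variables $(t,y)\in\mathbb R\times\mathbb R^d$. The variable $t$ keeps the first gradient component small. The variable $y_1$ escapes slowly from a neutral periodic orbit, as in intermittent dynamics [12], and this gradually lowers the sum of the other components of $|\nabla f|$. The remaining variables spread the gradients over each hyperplane on which that sum is constant. Points on such a hyperplane cannot dominate one another. The idea of prescribing itineraries for Newton's method is classical [14], and we realize them by a covering argument in the spirit of [16].

### 4.1 A polynomial in one variable

Fix even integers $p\ge2$ and $q\ge4$ with $q>2/\eta$. Put $\theta=(q-2)/(q-1)$ and $M=3p+5$. For the *labels* $b=-1,0,\dots,p+1$ and for $r>0$, let

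$$I_b=[3b-1,3b+1],\qquad J_b=\{1-r\xi:\xi\in I_b\},\qquad J=\bigcup_bJ_b .$$

The intervals $I_b$ lie in $(-M,M)$ at mutual distance at least 1. The labels $-1$ and $p+1$ are called *exits*.

**Lemma 4.1.** *There are $r>0$ and even polynomials $F$ and $W$, with $F(0)=0$, $F''(u)=u^{q-2}W(u)$ and $\inf_{\mathbb R}W>0$, such that the maps $N$ and $T$ defined by*

$$N(u)=u-\frac{F'(u)}{F''(u)},\qquad N^{\ell+1}(1-r\xi)=-(1-rT(\xi))$$

*have the following properties. Here $N^j$ denotes the $j$-th iterate.*

*(a) For $j\le\ell$, $N^j$ has positive derivative on $J$. Moreover, elementwise, $r<N^\ell(J)<\dots<N(J)<J<3/2$.*

*(b) If $0\le b\le p$, then $T(3b-1)<-M$ and $T(3b+1)>M$. If $b$ is an exit, $N^{\ell+1}$ sends the ends of $J_b$ strictly to opposite sides of $[-r,r]$.*

*(c) We have $|T'|\le2M$ on $I_1,\dots,I_p$ and $T'\ge1$ on $I_0$. For $0\le\xi\le1$,*

$$\xi^{p+1}\le T(\xi)-\xi\le2M\xi^{p+1}.$$

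*(d) Write $u'=N(u)$ and $z=u-u'$. If $u\in N^j(J)$ with $j<\ell$, then*

$$F(u)-F(u')>\max\{\tfrac12F'(u)z,\ F'(u')z+\tfrac12F''(u')z^2\}.\tag{4.1}$$

*If $u\in N^\ell(J_b)$ for an exit $b$, then*

$$F(u)<\tfrac\eta2F'(u)z.\tag{4.2}$$

*Proof.* We first construct a smooth function with these properties. Put

$$T_0(\xi)=\xi+M\xi^{p+1}\ \text{ on }I_0,\qquad T_0(\xi)=(M+1)(\xi-3b)\ \text{ on }I_b\quad(1\le b\le p).$$

For $w=\theta^\ell(1-r\xi)$ with $\xi\in I_b$, let $R(w)=2r(\xi-3b)$ if $b$ is an exit, and $R(w)=-(1-rT_0(\xi))$ otherwise. For small $r$ we have $w-R(w)>w/2$. We can therefore choose a smooth $\psi$ on $(0,2]$ with $0<\psi(w)\le(q-1)/w$ such that

$$\psi(w)=\frac1{w-R(w)}\ \text{ on }\theta^\ell J,\qquad \psi(w)=\frac{q-1}w\ \text{ for }|w-\theta^\ell|\ge Mr .$$

Define an even function $F_r$ on $[-2,2]$ by $F_r(0)=0$ and

$$F_r'(u)=qu^{q-1}\exp\int_0^u\Big(\psi(w)-\frac{q-1}w\Big)dw\qquad(u\ge0).$$

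Then $F_r''/F_r'=\psi$ on $(0,2]$, and $W_r=F_r''/u^{q-2}$ is smooth, even and positive. The Newton map of $F_r$ equals $R$ on $\theta^\ell J$, and equals $w\mapsto\theta w$ for $|w-\theta^\ell|\ge Mr$. For small $r$ this gives (a)–(c), with $T=T_0$.

Inequality (4.1) holds for $u^q$ by Taylor's formula, because its third derivative is positive for $u>0$. As $r\to0$, we have $F_r\to u^q$ in $C^1$, while $F_r''(w)\le(q-1)F_r'(w)/w$. Thus (4.1) holds for $F_r$ when $r$ is small. In the same limit (4.2) becomes $1<\eta q/2$. Fix $r$ for which (a)–(d) hold.

To pass to a polynomial we use Yamabe's argument [15] for simultaneous approximation and interpolation. Work in the space of even $C^{p+1}$ functions on $[-2,2]$. Each $W$ in this space determines $F$ through $F''=u^{q-2}W$ and $F(0)=F'(0)=0$. The map

$$\mathcal L W=\big(F^{(i)}(\theta^j)\big)_{1\le i\le p+2,\ 0\le j\le\ell}$$

is linear and continuous. Let $\mathcal U$ be a small open ball about $W_r$, and let $\mathcal P$ be the convex set of even polynomials with positive infimum on $\mathbb R$. The set $\mathcal P\cap\mathcal U$ is dense in $\mathcal U$: approximate $\sqrt W$ by an even polynomial, square it, and add a small constant.

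Hence $\mathcal L(\mathcal P\cap\mathcal U)$ is convex and dense in $\mathcal L(\mathcal U)$, which is open in the range of $\mathcal L$. A finite-dimensional convex set has the same relative interior as its closure. So some $W\in\mathcal P\cap\mathcal U$ satisfies $\mathcal LW=\mathcal LW_r$.

If $\mathcal U$ is small, the strict inequalities in (a), (b) and (d) persist, and all derivatives of $E=T-T_0$ up to order $p+1$ are at most 1 in modulus. In particular $|T'|\le2M$ on $I_1,\dots,I_p$. The equality $\mathcal LW=\mathcal LW_r$ gives $E^{(i)}(0)=0$ for $0\le i\le p$. Thus $|E'(\xi)|\le\xi^p$ and $|E(\xi)|\le|\xi|^{p+1}$ on $I_0$, which proves the rest of (c). □

### 4.2 The objective function and its Newton orbits

For $\sigma>0$ define

$$H(t,y)=t^2a(y)+t^4+\sum_{i=1}^dF(y_i),\qquad a(y)=1+\sigma\sum_{i=1}^d(y_i+2)^2 .$$

This polynomial has bounded level sets, and its unique minimizer is 0.

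**Lemma 4.2.** *For small $\sigma$, $H$ is convex and its Hessian is positive definite wherever $t\ne0$.*

*Proof.* Write $H=\sum_iH_0(t,y_i)$, where $H_0(t,u)=(t^2+t^4)/d+\sigma t^2(u+2)^2+F(u)$. Then $\partial_t^2H_0\ge(2+12t^2)/d$ and

$$\det\nabla^2H_0\ge\frac{t^2}d\big[4\sigma+12F''(u)-16d\sigma^2(u+2)^2\big].$$

For small $\sigma$ the bracket is positive for all $u$. To see this, use the term $4\sigma$ when $|u|\le1$, and $F''(u)\ge cu^2$ when $|u|\ge1$. This proves definiteness for $t\ne0$, and convexity follows by continuity. □

For each label $b$, choose closed intervals $J_b=\hat J^0\supset\hat J^1\supset\dots\supset\hat J^\ell$, each in the interior of the preceding one. Take them so close to $J_b$ that the endpoint property (b) still holds for $\hat J^\ell$. Put $J_b^j=N^j(\hat J^j)$. Then $N$ sends the ends of $J_b^j$ strictly to opposite sides of

$$\begin{cases}J_b^{j+1}&\text{if }j<\ell,\\ \text{every interval }-J_{b'}&\text{if }j=\ell\text{ and }0\le b\le p,\\ [-r,r]&\text{if }j=\ell\text{ and }b\text{ is an exit.}\end{cases}\tag{4.3}$$

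Since $N$ is odd, the reflected statements hold as well. We describe itineraries for $y$ as follows.

- A *round*, with sign $\pm$ and label vector $b$, consists of $\ell+1$ consecutive iterates whose $i$-th coordinates lie in $\pm J_{b_i}^0,\dots,\pm J_{b_i}^\ell$ in turn.
- A *landing* is one iterate with $y\in[0,r]^d$.
- A *stage* is a landing followed by rounds $\nu=0,\dots,Q$ of sign $(-1)^\nu$. Their labels satisfy $b(\nu)\in\{0\}\times\{1,\dots,p\}^{d-1}$ for $\nu<Q$, and $b(Q)=(p+1,\dots,p+1)$.
- A *schedule* is one positive round with label $(-1,\dots,-1)$, followed by infinitely many stages.

From now on, constants are also independent of $t_0$ and of the schedule.

**Lemma 4.3.** *There are $\sigma$ as in Lemma 4.2, $\beta\in(0,1/10]$ and $t_*\in(0,1)$ with the following property. For every schedule and every $t_0\in(0,t_*]$, some sequence $(t_k,y_k)$ of Newton iterates for $H$ follows the schedule and satisfies*

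$$\beta^{1+1/p}\le|t_{k+1}/t_k|\le\beta,\qquad 2|t_k|\le|\partial_tH(t_k,y_k)|\le3|t_k|.\tag{4.4}$$

*At landings, $\nabla_yH(t_k,y_k)=O(t_k^2)$. At all other iterates, $y_{k+1,i}=N(y_{k,i})+O(t_k^2)$.*

*Proof.* For $t\ne0$, direct differentiation shows that the Newton step leads from $(t,y)$ to $(\mu t,y')$ exactly when

$$\mu=\frac{4t^2-2\sigma\sum_i(y_i+2)(y_i'-y_i)}{a(y)+6t^2}\tag{4.5}$$

and, for each $i$,

$$F'(y_i)+F''(y_i)(y_i'-y_i)=2\sigma t^2\big[(1-2\mu)(y_i+2)-(y_i'-y_i)\big].\tag{4.6}$$

Let $y$ and $y'$ lie in consecutive boxes of a schedule. By (a), the differences $y_i'-y_i$ have a common sign, determined by the schedule, and their moduli lie in $[c,3]$. Also $1/2\le y_i+2\le7/2$. Hence, for small $\sigma$ and $|t|\le\sigma$, the right side of (4.5) has a prescribed sign and modulus in $[c_2\sigma,C_2\sigma]$, where $c_2$ and $C_2$ do not depend on $\sigma$.

Put $\beta=C_2\sigma$. Fix $\sigma$ so small that $\beta\le1/10$, $\beta^{1+1/p}\le c_2\sigma$, and $2a(y)+4t^2\le3$ for these $(t,y)$. Take $t_*\le\sigma$.

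Regard $y_{k,i}$ and $\mu_k$ as unknowns, with $t_k=t_0\mu_0\cdots\mu_{k-1}$. Each $y_{k,i}$ ranges over its scheduled interval. Each $\mu_k$ ranges over $\pm[\beta^{1+1/p},\beta]$, with the prescribed sign.

We apply the Poincaré–Miranda theorem [11]. It states that a continuous map from a box in $\mathbb R^s$ to $\mathbb R^s$ has a zero if, for each $i$, its $i$-th component is nonpositive on one face normal to the $i$-th axis and nonnegative on the other. Pair $\mu_k$ with (4.5), where the sign condition has just been verified. Pair $y_{k,i}$ with (4.6). There are two cases.

- Away from landings, the left side of (4.6) is $F''(y_i)(y_i'-N(y_i))$. By (4.3) it has opposite signs at the two ends of the interval for $y_i$, with modulus at least $c$. The right side is $O(t_0^2)$.
- At a landing, the bracket in (4.6) is at least $0.8\cdot2-3/2>0$. The left side vanishes at $y_i=0$ and is at least $F'(r)>0$ at $y_i=r$.

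For small $t_*$ all sign conditions hold. Thus the equations for $k<k'$ can be solved, with $y_{k'}$ fixed anywhere in its box. Each equation involves finitely many unknowns, so a diagonal subsequence as $k'\to\infty$ solves them all.

The bounds (4.4) hold by construction, since $\partial_tH=t(2a+4t^2)$. The last two assertions follow from (4.6). At a landing, use that both terms on its left side are nonnegative. □

Let $\Lambda=d\max_JF'/\min_JF'$. For $x=(z_1,\dots,z_n)$ define

$$f(x)=\kappa^{-1}H(t,y),\qquad t=\kappa z_1,\quad y_1=\kappa\Lambda z_2,\quad y_i=\kappa(z_{i+1}-z_2)\quad(2\le i\le d).\tag{4.7}$$

Let $X$ be the set of $x$ with $(t,y)\in[-3/2,3/2]^n$. Fix $\kappa$ so large that $X$ has diameter less than $\gamma_1^2\Delta_0$. Newton's method is invariant under linear changes of variables, so Lemma 4.3 gives Newton orbits of $f$ in $X$. The gradient is

$$\nabla f=\Big(\partial_tH,\ \ \Lambda\partial_{y_1}H-\sum_{i\ge2}\partial_{y_i}H,\ \ \partial_{y_2}H,\ \dots,\ \partial_{y_d}H\Big).\tag{4.8}$$

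### 4.3 The lower bound

Given $\alpha\in(0,1]$ and a small $t_0$, we choose the stages one after another. If the landing of a stage has index $k$, put $\tau=t_0\beta^k$. By (4.4),

$$\tau^{1+1/p}\le|t_k|\le\tau .\tag{4.9}$$

Let $\omega\ge1$ be the largest integer with $(2M)^{-\omega}\ge\tau^{\alpha(1-1/p)}$, and set

$$h=(2M)^{-\omega},\qquad P=p^{(d-1)\omega},\qquad Q=\big\lceil(P/h)^{p/(p+1)}\big\rceil.\tag{4.10}$$

For $\nu<Q$, let $(b_2(\nu),\dots,b_d(\nu))$ follow a de Bruijn sequence of order $\omega$ over the alphabet $\{1,\dots,p\}^{d-1}$. This is a sequence of period $P$ in which every word of length $\omega$ starts exactly once per period [1]. When $d=1$ we have $P=1$ and there is nothing to choose.

This defines a schedule, and we take an orbit supplied by Lemma 4.3. Within a stage, let $v^\nu$ be the value of $|\nabla f|$ at the first iterate of round $\nu$.

**Lemma 4.4.** *For small $t_0$, the following holds in every stage. The last $d$ components of each $v^\nu$ are at least $c$. If $0\le\nu<\nu'\le Q$, then $v_j^{\nu'}\le v_j^\nu-ch$ for some $j$.*

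*Proof.* At the first iterate of round $\nu$, write $|y_i|=1-r\xi_i^\nu$ and $G_i^\nu=F'(|y_i|)$. By (4.8) and the choice of $\Lambda$,

$$(v_2^\nu,\dots,v_n^\nu)=\Big(\Lambda G_1^\nu-\sum_{i\ge2}G_i^\nu,\ G_2^\nu,\dots,G_d^\nu\Big)+O(\tau^2),\tag{4.11}$$

and the main terms are at least $\min_JF'$. This proves the first claim.

The map $N$ is Lipschitz on each interval $N^j(J_b)$ with $j\le\ell$, and $|t_k|$ decreases geometrically. Lemma 4.3 therefore gives

$$\xi_i^{\nu+1}=T(\xi_i^\nu)+e_i^\nu\quad(\nu<Q),\qquad\sum_\nu|e_i^\nu|=O(\tau^2).\tag{4.12}$$

We first study the slow coordinate. Put $\zeta_Q=\xi_1^Q\in[1,M]$. Going backwards, define $\zeta_\nu\in(0,1)$ by $T(\zeta_\nu)=\zeta_{\nu+1}$. This is possible by (b) and (c), and $\zeta_\nu$ increases with $\nu$. Since $T'\ge1$ on $I_0$,

$$|\xi_1^\nu-\zeta_\nu|\le|\xi_1^{\nu+1}-\zeta_{\nu+1}|+|e_1^\nu|,\qquad\text{so}\qquad\xi_1^\nu=\zeta_\nu+O(\tau^2).\tag{4.13}$$

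By (c),

$$\zeta_\nu^{-p}-\zeta_{\nu+1}^{-p}\le p\zeta_\nu^{-p-1}(\zeta_{\nu+1}-\zeta_\nu)\le2pM.$$

Hence $\zeta_\nu^{-p}\le1+2pMQ$, and

$$\zeta_{\nu+1}-\zeta_\nu\ge\zeta_\nu^{p+1}\ge cQ^{-(p+1)/p}\ge ch/P.\tag{4.14}$$

Next we show that

$$\|\xi^{\nu'}-\xi^\nu\|_\infty\ge ch.\tag{4.15}$$

Since $h\ge\tau$, errors of order $\tau^2$ can be absorbed. If $\nu'-\nu\ge P$, then (4.15) follows from (4.13) and (4.14).

Suppose that $\nu'-\nu<P$, and let $j\ge0$ be least with $b(\nu+j)\ne b(\nu'+j)$. Such a $j\le Q-\nu'$ exists because the last round has its own label, and $j<\omega$ by the de Bruijn property. The two labels differ in some coordinate $i\ge2$. At all earlier offsets, the two values of $\xi_i$ lie in a common interval on which $|T'|\le2M$. By (4.12),

$$1\le|\xi_i^{\nu'+j}-\xi_i^{\nu+j}|\le(2M)^j\big(|\xi_i^{\nu'}-\xi_i^\nu|+O(\tau^2)\big),$$

which again gives (4.15).

Let $w$ consist of the last $d$ components of $v^{\nu'}-v^\nu$. The linear map in (4.11) is invertible, and $F''\ge c$ on the convex hull of $J$. So (4.15) gives $\|w\|_1\ge ch$. On the other hand, (4.11), (4.13) and the monotonicity of $\zeta_\nu$ give

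$$\sum_jw_j=\Lambda(G_1^{\nu'}-G_1^\nu)+O(\tau^2)\le C\tau^2 .$$

The negative components of $w$ thus have total modulus $\frac12(\|w\|_1-\sum_jw_j)\ge ch$. One of them is at most $-ch/d$. □

We can now prove the main result.

**Theorem 4.5.** *Let $n\ge2$ and $\delta\in(0,1)$, and consider Algorithm 2.2 under A3 with $B_k=\nabla^2f(x_k)$. There are a compact set $X$ and a convex polynomial $f$, with bounded level sets and a unique minimizer, for which the following holds. For every $\alpha\in(0,1]$ and every sufficiently small $\epsilon_1>0$, there are $x_0\in X$ and a sequence $\epsilon_1>\epsilon_2>\dots\to0$ such that, for every $\lambda\in[0,1]$:*

*(i) every $B_k$ is positive definite, and every iteration accepts the full Newton step;*

*(ii) $K(\epsilon_i)>A(\epsilon_i)\ge\epsilon_i^{-(1-\delta)\alpha(n-1)}$ for all $i\ge1$;*

*(iii) $\limsup_k\|g_k\|>0$.*

*The degree of $f$ depends only on $\delta,\eta,\gamma_1$ and $\gamma_4$. Its Hessian at the minimizer is singular.*

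*Proof.* Choose the even integer $p$ so large that

$$\chi:=\frac{p(p-1)}{(p+1)^2}\cdot\frac{\log p}{\log(6p+10)}>1-\delta .$$

Take $f$ and $X$ from (4.7). The polynomial $F$ depends only on $p$, $q$ and $\ell$, and $F''(0)=0$. This gives the last two statements. We show by induction on $k$ that, for small $t_0$, the algorithm follows the orbit constructed above.

*The ratios.* The orbit has three kinds of steps.

- For a step inside a round, multiply the numerators and denominators of $\rho_k$ and $\widetilde\rho_{k+1}$ by $\kappa$. Up to $O(t_0^2)$, they become sums over $i$ of the positive quantities in (4.1). That inequality is strict on a compact set, so both ratios exceed 1. The step is very successful for every $\lambda$.
- For a step to a landing, (4.2) gives $\rho_k<\eta$ in the same way.
- A step to the first iterate of a round increases $f$, by (a). Hence $\rho_k<0$.

Moreover $f(x_k)<f(x_0)$ for $k\ge1$, since $y_{0,i}\ge1+2r$ while $|y_{k,i}|\le1+r$.

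*The radius.* Each round contains $\ell$ very successful steps, and consecutive rounds are separated by at most two steps. Lemma 3.3 gives $\Delta_k\ge\gamma_1^2\Delta_0>\operatorname{diam}X$. By Lemma 4.2, the Newton step is the unique solution in Step 3.

*The filter.* It remains to show that the steps of the second and third kinds are acceptable. The first landing meets an empty filter.

Let $v$ be an entry added at a landing. Lemma 4.3 gives $\|v\|\le1.1v_1$ for small $t_0$. Its margin is thus at most $\gamma_g\|v\|\le0.8v_1$. By (4.4), the first component of every later gradient has modulus at most $0.15v_1$. So all later iterates pass all landing entries.

Now consider a stage, and suppose that just after its landing the filter holds only landing entries. The newest of them has norm $O(\tau)$, and its last $d$ components are $O(\tau^2)$. By Lemma 4.4, no $v^\nu$ removes it. During the stage, therefore, $\Phi=O(\tau)$ and every margin is at most

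$$C\tau^\alpha\le Ct_0^{\alpha/p}h .$$

For small $t_0$, Lemma 4.4 shows that each $v^{\nu'}$ passes every earlier $v^\nu$. Thus $v^0,\dots,v^Q$ are all added.

The next landing passes these vectors in the second component. It is strictly smaller than each of them in all components, by (4.4) and Lemma 4.4, so it removes them. The filter again holds only landing entries. This completes the induction and proves (i).

*The count.* By (a) and (4.8), $\|g_k\|\ge c$ at every iterate other than a landing. This proves (iii).

For the $i$-th stage, put $\epsilon_i=\tau^{1+1/p}$. By (4.4) and (4.9), all gradients up to the end of this stage have norm greater than $\epsilon_i$. Hence $A(\epsilon_i)\ge Q$. From (4.10) and the maximality of $\omega$,

$$P/h\ge h^{-d\log p/\log(2M)},\qquad h<2M\epsilon_i^{\alpha(p-1)/(p+1)} .$$

Therefore $Q\ge c\,\epsilon_i^{-\chi\alpha d}$, and (ii) follows for small $t_0$. Finally, $\epsilon_1=(t_0\beta^{\ell+1})^{1+1/p}$ takes every sufficiently small value as $t_0$ varies. □

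**Corollary 4.6.** *Let $n\ge2$ and $s>1/(n-1)$. For MFRTR with exact Hessians, exact subproblem solutions and a radius rule satisfying A3, there are a convex polynomial with bounded level sets and a starting point for which*

$$\limsup_{k\to\infty}\ k^s\min_{j\le k}\|g_j\|=\infty .$$

*Proof.* Apply Theorem 4.5 with $\alpha=1$ and $s(1-\delta)(n-1)>1$, and take $k=K(\epsilon_i)-1$. □

**Remark 4.7.** Assumption A3 cannot simply be dropped. Suppose that the radius never grows, $\lambda=0$ and $\eta\le\eta_1$. Then each addition multiplies the radius by at most $\gamma_2$, and (3.5) gives $A(\epsilon)=O(\log(1/\epsilon))$.

## 5 Conclusions

Under A1–A3, the worst-case exponents of MFRTR are $n-1$ for filter additions and $n$ for iterations. The cause is the filter margin: with the margin of [9], the iteration count is $O(\epsilon^{-1})$ up to logarithmic factors. Exact Hessians, exact steps and a convex polynomial objective do not lower the exponent $n-1$. Even in that setting, the lower limit proved in [4] cannot be replaced by a limit, and no rate $O(k^{-s})$ with $s>1/(n-1)$ holds in general for the smallest gradient.

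These are worst-case results, obtained from specially chosen starting points near-tailored to the accuracy, and they do not conflict with the experiments in [4]. With exact Hessians, we have placed the exponent of the total iteration count in $[n-1,n]$. Its exact value remains open.

## References

[1] T. van Aardenne-Ehrenfest and N.G. de Bruijn, Circuits and trees in oriented linear graphs, *Simon Stevin* 28 (1951) 203–217.

[2] F. Bastin, V. Malmedy, M. Mouffe, Ph.L. Toint and D. Tomanos, A retrospective trust-region method for unconstrained optimization, *Math. Program.* 123 (2010) 395–418.

[3] C. Cartis, N.I.M. Gould and Ph.L. Toint, *Evaluation Complexity of Algorithms for Nonconvex Optimization*, SIAM, Philadelphia, 2022.

[4] J. Chen, W. Sun, R.J.B. de Sampaio and J. Yuan, A modified filter retrospective trust region method for unconstrained optimization, *Pac. J. Optim.* 12 (2016) 741–756.

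[5] A.R. Conn, N.I.M. Gould and Ph.L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[6] M. Fatemi and N. Mahdavi-Amiri, A filter trust-region algorithm for unconstrained optimization with strong global convergence properties, *Comput. Optim. Appl.* 52 (2012) 239–266.

[7] R. Fletcher and S. Leyffer, Nonlinear programming without a penalty function, *Math. Program.* 91 (2002) 239–269.

[8] N.I.M. Gould, S. Leyffer and Ph.L. Toint, A multidimensional filter algorithm for nonlinear equations and nonlinear least-squares, *SIAM J. Optim.* 15 (2004) 17–38.

[9] N.I.M. Gould, C. Sainvitu and Ph.L. Toint, A filter-trust-region method for unconstrained optimization, *SIAM J. Optim.* 16 (2005) 341–357.

[10] G.N. Grapiglia, J. Yuan and Y. Yuan, On the worst-case complexity of nonlinear stepsize control algorithms for convex unconstrained optimization, *Optim. Methods Softw.* 31 (2016) 591–604.

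[11] W. Kulpa, The Poincaré–Miranda theorem, *Amer. Math. Monthly* 104 (1997) 545–550.

[12] Y. Pomeau and P. Manneville, Intermittent transition to turbulence in dissipative dynamical systems, *Comm. Math. Phys.* 74 (1980) 189–197.

[13] J. Rieussec and F. Bastin, Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity, arXiv:2606.30202, 2026.

[14] D.G. Saari and J.B. Urenko, Newton's method, circle maps, and chaotic motion, *Amer. Math. Monthly* 91 (1984) 3–17.

[15] H. Yamabe, On an extension of the Helly's theorem, *Osaka Math. J.* 2 (1950) 15–17.

[16] P. Zgliczyński and M. Gidea, Covering relations for multidimensional dynamical systems, *J. Differential Equations* 202 (2004) 32–58.
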